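# Beyond the 1/ε rate for incremental EM and gradient-like finite sums: the conditioning sets the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonasymptotic analyses of Fast Incremental EM and SPIDER-EM use a Lyapunov function $V$ whose gradient is $-Bh$. Here $h$ is the mean field, an average of $n$ maps, and $B$ is a symmetric matrix field with spectrum in $[v_{\min},v_{\max}]$. We study the number of evaluations needed to reach $\|h\|^2\le\varepsilon$ when the maps are Lipschitz in mean square and $h$ has a Lipschitz Jacobian. We give an algorithm that evaluates neither $V$ nor $B$. At high accuracy ($\varepsilon$ at most of order $n^{-2}$), its cost is, with high probability and up to logarithms,

$$n^{1-\alpha/2}\,\varepsilon^{-(3+\alpha)/4},\qquad \alpha=\frac{\pi}{2(\pi-\chi)},\qquad \sin\chi=\frac{v_{\max}-v_{\min}}{v_{\max}+v_{\min}} .$$

Both exponents are optimal, in unrestricted dimension, among randomized algorithms that stay in the span of their past evaluations. The rate $1/\varepsilon$ can thus be improved for every finite condition number, and the optimal exponent varies continuously with that number. The mean field of EM has a further symmetry, under which the cost is $n^{3/4}\varepsilon^{-7/8}$ for every condition number. A latent variable model shows that this order is optimal in the same sense.

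**Keywords:** incremental Expectation Maximization, stochastic approximation, finite sums, acceleration, oracle complexity.

## 1 Introduction

For a latent variable model in the curved exponential family, the Expectation Maximization (EM) algorithm of Dempster et al. (1977) searches for a root of a mean field

$$h=\frac1n\sum_{i=1}^n h_i ,$$

defined on the space of sufficient statistics. One evaluation of $h_i$ requires a conditional expectation for example $i$. Incremental algorithms aim to reach $\|h\|^2\le\varepsilon$ with few such evaluations.

Karimi et al. (2019) proved that Fast Incremental EM (FIEM) needs $O(n^{2/3}/\varepsilon)$ evaluations after an initial pass. Fort, Gach and Moulines (2021), the starting point of this work, sharpened that bound and obtained a second one, $O(\sqrt n/\varepsilon^{3/2})$. SPIDER-EM (Fort, Moulines and Wai, 2020) needs $O(\sqrt n/\varepsilon)$.

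The field $h$ is not a gradient. These proofs use instead a Lyapunov function $V$ with $\dot V=-Bh$, where the spectrum of $B$ lies in $[v_{\min},v_{\max}]$. Lyapunov conditions of this type are standard in stochastic approximation (Dieuleveut et al., 2023). In the bounds above, the dependence on the tolerance is at best $1/\varepsilon$, and $\kappa=v_{\max}/v_{\min}$ affects at most the constants.

More is known for gradient fields. The order $\sqrt n/\varepsilon$ is optimal under first-order smoothness (Peng et al., 2026). With a Lipschitz Hessian, the exponent of $1/\varepsilon$ drops to $7/8$ (Agarwal et al., 2017; Carmon et al., 2017). These accelerated methods rely on the symmetry of the Hessian. We ask how much acceleration remains when only the Lyapunov relation is available and $V$ cannot be evaluated.

We answer this question for maps $h_i$ that are Lipschitz in mean square and whose average has a Lipschitz Jacobian.

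- Theorem 2 gives a dimension-free upper bound. At high accuracy, its exponent in $1/\varepsilon$ increases continuously from $7/8$ to $1$ as $\kappa$ goes from $1$ to $\infty$. For the mean field of EM the exponent is $7/8$ for every $\kappa$.
- Theorem 3 gives a lower bound for span algorithms, a class that contains ours and the incremental EM algorithms above. It matches the upper bound up to logarithms, for every $\kappa$.

The algorithm uses a momentum of fractional order. The Lyapunov relation confines the spectrum of the Jacobian, apart from a small disc, to a neighborhood of a double sector of half-angle $\chi$. A dynamics of order $\beta$ in time is stable on the left sector when $\beta<2(1-\chi/\pi)$. In $K$ iterations it covers a time $K^\beta$ of the ordinary dynamics. The main difficulty is to prove that the unknown function $V$ decreases. The lower bound uses the same fractional operator as a delay line.

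Several ingredients come from earlier work. For linear systems, the link between the shape of the spectrum and the speed of polynomial iterations is classical (Driscoll et al., 1998); Azizian et al. (2020) apply it to the local convergence of games. We borrow fractional differences from Lubich (1986), the recursive estimator from Nguyen et al. (2017) and Fang et al. (2018), and restarts triggered by the distance travelled from Li and Lin (2023). Section 3.3 discusses earlier lower bounds.

**Notations.** Norms are Euclidean or operator norms. A dot denotes a gradient, a Jacobian or a time derivative. Arguments of complex numbers are in $(-\pi,\pi]$, and boundaries are positively oriented. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

## 2 An incremental algorithm for gradient-like mean fields

### 2.1 Assumptions, and EM in the expectation space

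Let $h_i:\mathbb R^q\to\mathbb R^q$. A *call* is one evaluation of one $h_i$.

**H1.** *There is a $C^1$ function $V$, bounded below, such that $\dot V(s)=-B(s)h(s)$ for all $s$. The matrix $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.*

**H2.** *For all $s,s'$, $\;n^{-1}\sum_i\|h_i(s)-h_i(s')\|^2\le L^2\|s-s'\|^2$.*

**H3.** *The map $h$ is differentiable and $\dot h$ is Lipschitz with constant $\rho>0$.*

The next assumption is optional.

**H4.** *For all $s$, $B(s)\dot h(s)$ is symmetric.*

Define $\chi\in[0,\pi/2)$ and $W$ by

$$\sin\chi\overset{\rm def}=\frac{\kappa-1}{\kappa+1},\qquad W\overset{\rm def}=\frac{2V}{v_{\min}+v_{\max}} .$$

The relation in H1 is equivalent to

$$\|\dot W(s)+h(s)\|\le\sin\chi\;\|h(s)\|\qquad\text{for all }s. \tag{1}$$

For the converse implication, note that a multiple of a reflection, of norm at most $\sin\chi$, maps $h(s)$ to $\dot W(s)+h(s)$.

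EM minimizes a finite function

$$F(\theta)=\mathsf R(\theta)-\frac1n\sum_{i=1}^n\log\int e^{\langle s_i(z),\phi(\theta)\rangle}\,\mathsf m_i(dz).$$

Let $\bar s_i(\theta)$ be the mean of $s_i$ under the probability measure proportional to the $i$th integrand. Let $\mathsf T(s)$ minimize $\mathsf R-\langle s,\phi\rangle$. The mean field of EM has components $h_i(s)=\bar s_i\circ\mathsf T(s)-s$. The hypotheses of the next statement are taken from Fort, Gach and Moulines (2021).

**Proposition 1.** *Assume that $F$ is bounded below, that $\phi$ and $\mathsf R$ are $C^1$, and that $\mathsf T$ is $C^1$ on $\mathbb R^q$. Assume that the Jacobian $B$ of $\phi\circ\mathsf T$ is symmetric with spectrum in $[v_{\min},v_{\max}]$, and that $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz. Then H1, H2 and H4 hold with $V=F\circ\mathsf T$ and $L=1+(n^{-1}\sum_iL_i^2)^{1/2}$.*

*Proof.* The map $\phi\circ\mathsf T$ is continuous and strongly monotone, hence onto. The log-Laplace transforms in $F$ are therefore finite, and smooth, on all of $\mathbb R^q$.

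The function $s'\mapsto \mathsf R\circ\mathsf T(s')-\langle s,\phi\circ\mathsf T(s')\rangle$ is minimal at $s$. So $\mathsf R\circ\mathsf T$ has gradient $B(s)s$, and $\dot V=-Bh$. Moreover $\dot h=\Sigma B-I$, where $\Sigma$ is the average posterior covariance of the statistics. This gives H4, and H2 follows from the triangle inequality. ∎

In this setting H3 holds, for example, when the $s_i$ are bounded and $B$ is Lipschitz.

### 2.2 The algorithm

Set $\chi_0=\chi$ in general, and $\chi_0=0$ when H4 is assumed. The bounds will be expressed through

$$\alpha\overset{\rm def}=\frac{\pi}{2(\pi-\chi_0)},\qquad \sigma\overset{\rm def}=\frac L{\sqrt n},\qquad \mu_\star\overset{\rm def}=\min\{\sigma,(\rho^2\varepsilon)^{1/4}\}.$$

Let $\Lambda_0$ be a sufficiently large constant depending only on $\kappa$. The design parameters are

$$\Lambda=\Lambda_0+\log(L/\mu_\star),\qquad M=\Lambda^5,\qquad \eta=e^{-4\Lambda},\qquad D=\varepsilon/\mu_\star,$$

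$$\chi_1=\frac{\chi_0}2+\frac\pi4,\qquad \chi_2=\pi-\chi_0-\frac1\Lambda,\qquad \beta=\frac2\pi\Big(\chi_2-\frac1\Lambda\Big)\in(1,2).$$

Write $(1-\zeta)^\beta=\sum_{j\ge0}a_j\zeta^j$. Then $a_0=1$ and $\sum_{j\ge1}|a_j|=2\beta-1\le3$.

Set $\mathsf c=(1-\sin\chi)/2$ and $C_2=4/\mathsf c$. Fix $C_1\ge1$ such that $e^{-C_1}(1+C_1C_2)\le1/8$, and set

$$\iota=\frac1{16C_1C_2},\qquad b_0=\frac{\sigma^2}{8\rho\,C_1^2C_2^2}.$$

Finally, fix a failure probability $\delta\in(0,1)$.

**Procedure Path$(f,\tau,\mathcal L)$.** Here $f=n^{-1}\sum_if_i$, and $f(0)$ is known. At the $j$th use of the procedure, set $N=\lceil27\iota^{-2}n\log(4j^2/\delta)\rceil$. Starting from $y_0=0$ and $H_0=f(0)$, iterate

$$y_{l+1}=y_l+\gamma_lH_l,\qquad H_{l+1}=H_l+f_{I_{l+1}}(y_{l+1})-f_{I_{l+1}}(y_l),$$

with independent uniform indices $I_l$. The step $\gamma_l$ is the largest one satisfying

$$\gamma_l\le\frac\tau N,\qquad \gamma_l\|H_l\|\le\frac{\mathcal L}N,\qquad \sum_{l'\le l}\gamma_{l'}\le\tau,\qquad \sum_{l'\le l}\gamma_{l'}\|H_{l'}\|\le\mathcal L .$$

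Stop when the total time reaches $\tau$ or the total length reaches $\mathcal L$. This takes at most $2N+1$ iterations. Denote by $y(\cdot)$ the polygonal curve that has velocity $H_l$ during a time $\gamma_l$.

**Main loop.** Start from $\widehat S^0$. At the current point $s$, compute $v=h(s)$ and $g=\|v\|$. If $g^2\le\varepsilon$, return $s$. Otherwise, make a plain step if $g^2>M^{-23}\sigma D$, and an accelerated step if not.

**Plain step.** Run Path with $f_i(y)=h_i(s+y)$, $\tau=2/\sigma$ and $\mathcal L=g/\sigma$. Interrupt it as soon as $\|H_l\|\le g/2$. Add the endpoint of the curve to $s$.

**Accelerated step.** Set

$$J=\dot h(s),\qquad \mu=\sqrt{\rho g},\qquad \omega=M^5\mu,\qquad r=M^3g/\omega,\qquad K=\lfloor(\sigma/2\omega)^{1/\beta}\rfloor .$$

For $k=0,\dots,K$, compute

$$x_k=\text{Solve}\Big(v-\sigma\sum_{j=1}^ka_jx_{k-j}\Big).$$

The procedure Solve, described below, approximately solves a linear system with matrix $\sigma-J$. If some $\|x_k\|\ge r$, move at once to $s+rx_k/\|x_k\|$. Otherwise move to $s+\hat y$, where

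$$\hat y=\frac1{2\pi \mathrm i}\int_{\Gamma(M\omega)\cap\{|z|\le\sigma/M\}}e^{z/(M\omega)}X(z)\frac{dz}z, \tag{2}$$

$$X(z)=(1-\zeta)\sum_{k=0}^K\zeta^kx_k,\qquad \zeta=1-(z/\sigma)^{1/\beta}.$$

Here $\Gamma(\varrho)$ is the boundary of $\{|z|\le\varrho\}\cup\{|z|\le2L,\ |\arg z|\ge\pi-\chi_1\}$. Thus $\hat y$ is a linear combination of the $x_k$ with explicit real weights.

**Procedure Solve$(b)$.** Start from $x=0$. Repeat the following round $\lceil8\Lambda\rceil$ times, or until $b=0$, and return $x$.

1. Set $t=b_0/\|b\|$. Run Path with $f_i(y)=h_i(s+y)-v+tb$, $\tau=C_1/\sigma$ and $\mathcal L=C_2b_0\tau$.
2. If the length $\mathcal L$ is reached, add the endpoint of the curve to $s$ and end the accelerated step. We call this an *escape*.
3. Otherwise set $d=t^{-1}\int_0^\tau\sigma e^{-\sigma u}y(u)\,du$ and update
$$x\leftarrow x+d,\qquad b\leftarrow b-\sigma d+\frac{h(s+t'd)-v}{t'},$$
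where $t'>0$ satisfies $\rho t'\|d\|^2/2\le\min\{\|b\|/4,\ \eta g/(20\Lambda)\}$.

The algorithm never evaluates $J$, $V$ or $B$.

## 3 Complexity bounds

For $\Delta>0$, define

$$\mathcal N_\alpha\overset{\rm def}=n\,\frac{\Delta\mu_\star}\varepsilon\Big(\frac\sigma{\mu_\star}\Big)^{\alpha}
=\begin{cases}\Delta L\sqrt n\,\varepsilon^{-1},&\varepsilon\ge L^4/(n\rho)^2,\\[2pt] \Delta L^\alpha\rho^{(1-\alpha)/2}\,n^{1-\alpha/2}\,\varepsilon^{-(3+\alpha)/4},&\varepsilon\le L^4/(n\rho)^2.\end{cases}$$

### 3.1 Upper bound: a general result

**Theorem 2.** *Assume H1, H2 and H3. Let $\Delta\ge W(\widehat S^0)-\inf W$ satisfy $\Delta\mu_\star\ge\varepsilon$. With probability at least $1-\delta$, the algorithm returns a point with $\|h\|^2\le\varepsilon$ after at most*

$$C\,\mathcal N_\alpha\,\log^p\!\Big(\frac{2L\Delta}{\varepsilon\delta}\Big)$$

*calls, where $p$ is an absolute constant and $\alpha=\pi/(2(\pi-\chi))$. If H4 also holds, the same is true with $\alpha=1/2$.*

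The proof is in Sections 4.1 and 4.2. We outline it here. The function $W$ decreases along every curve that approximately solves $\dot y=h(s+y)$. The iterates $x_k$ follow a different dynamics, so we construct such a curve from them by a contour integral.

The contour has to cross the unstable part of the spectrum of $J$, where no resolvent bound is available. On that part of the contour, the iterates themselves provide an approximate resolvent. It follows that each step either decreases $W$ by $D$, up to logarithms, or multiplies $\|h\|$ by at most $3/4$.

### 3.2 A lower bound

A *span algorithm* starts at $0$. Each of its query points, and its output, lies in the linear span of the previous answers. The indices and coefficients may depend arbitrarily on these answers and on internal randomness.

After a translation of the initial point, this class contains EM, Online EM, FIEM and SPIDER-EM in the expectation space. It also contains the algorithm of Section 2.2.

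**Theorem 3.** *Let $\kappa\ge1$ and $\alpha=\pi/(2(\pi-\chi))$. Let $n\ge1$ and $L,\rho,\Delta,\varepsilon>0$ satisfy $\Delta\mu_\star\ge C\varepsilon$. Consider a span algorithm that makes at most*

$$\frac{c\,\mathcal N_\alpha}{1+\log(\sigma/\mu_\star)}$$

*calls. There are a dimension $q$ and maps $h_i$ satisfying H1, H2 and H3, with $W(0)-\inf W\le\Delta$, for which its output has $\|h\|^2>\varepsilon$ with probability at least $3/4$.*

*If $\kappa=1$ and $L\le\sqrt n$, these maps can be taken from a latent variable model satisfying the hypotheses of Proposition 1.*

The proof is in Section 4.3.

### 3.3 Consequences and comparison with earlier bounds

When $\Delta\mu_\star\ge C\varepsilon$, the two theorems determine the complexity of span algorithms up to logarithms. For $\varepsilon\ge L^4/(n\rho)^2$, it has the order attained by SPIDER-EM. Below this threshold it is smaller by the factor $(n^2\rho^2\varepsilon/L^4)^{(1-\alpha)/4}$. For fixed $L,\rho,\Delta$, the high-accuracy orders are as follows.

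| Class, under H2 and H3 | $\alpha$ | Calls, up to logarithms |
|---|---|---|
| H1 with $\kappa=1$ | $1/2$ | $n^{3/4}\varepsilon^{-7/8}$ |
| H1 with $\kappa=3$ | $3/5$ | $n^{7/10}\varepsilon^{-9/10}$ |
| H1 with $\kappa=3+2\sqrt2$ | $2/3$ | $n^{2/3}\varepsilon^{-11/12}$ |
| H1, limiting exponents as $\kappa\to\infty$ | $1$ | $n^{1/2}\varepsilon^{-1}$ |
| EM, any fixed $\kappa$ | $1/2$ | $n^{3/4}\varepsilon^{-7/8}$ |

In particular, when $\kappa>1$, no analysis of a span algorithm based only on H1–H3 can reach the optimal rate for EM.

**Gradient fields.** The first row has the order obtained by Agarwal et al. (2017) with Hessian-vector products. Running their method on $F$, as a function of $\phi$, would require a Lipschitz Hessian in those coordinates. We make no such assumption.

**Earlier lower bounds.** For a single gradient field, Carmon et al. (2021) obtained the exponent $6/7$ for deterministic methods. The exponent $7/8$ was established in 2026, first for deterministic methods by a block-chain construction of Zhou, and then for randomized ones; see Zhang et al. (2026) and the references there. For finite sums of gradients, Q. Zhou (2026) proves a lower bound whose high-accuracy order is $n\varepsilon^{-3/4}$.

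Our construction keeps the scalar chain of Carmon et al., in modified form, and the idea of a chain of blocks. It distributes the links among the examples, in the spirit of Han et al. (2024). The new elements are the fractional blocks and their global Lyapunov function.

**Scope.** The lower bound concerns span algorithms, a dimension that grows with $1/\varepsilon$, and the mean-square constant of H2. The upper bound counts calls in exact arithmetic. Its logarithmic factor is large: the proof gives $p=118$. The results identify the exponents and do not provide a practical tuning.

## 4 Proofs

In Sections 4.1 and 4.2 we increase $\Lambda_0$ whenever needed. In particular $C\Lambda^4\le M$, and every fixed power of $M$ is at most $e^\Lambda$. We repeatedly use the consequence of H3

$$\|h(s+y)-v-Jy\|\le\rho\|y\|^2/2. \tag{3}$$

### 4.1 Preliminary results

**Lemma 4.** *Along any piecewise $C^1$ curve $y$,*

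$$\frac d{dt}W(s+y)\le-\mathsf c\|\dot y\|^2+\mathsf c^{-1}\|h(s+y)-\dot y\|^2 .$$

*Moreover, $\|\dot W\|\le2\|h\|$ and $\|h\|^2\le CL(W-\inf W)$.*

*Proof.* Put $e=h(s+y)-\dot y$. By (1),

$$\langle\dot W,\dot y\rangle\le-\langle h,\dot y\rangle+\sin\chi\,\|h\|\|\dot y\|\le-2\mathsf c\|\dot y\|^2+2\|e\|\|\dot y\| .$$

Young's inequality gives the first claim. The second follows from (1). For the third, apply the first to $y(t)=th(s)$ on $[0,\mathsf c/(2L)]$, noting that $h$ is $L$-Lipschitz. ∎

**Lemma 5.** *With probability at least $1-\delta$, every use of Path satisfies $\|H_l-f(y_l)\|\le\iota\sigma\mathcal L$ at all vertices, and $\|\dot y-f(y)\|\le\iota\sigma\mathcal L$ between them.*

*Proof.* We use the following consequence of Pinelis (1994, Theorem 3.4). Let a Hilbert-valued martingale start at $0$, have increments bounded by $a$, and have total conditional variance at most $b^2$. Then the probability that its norm ever reaches $x$ is at most $2\exp\{-x^2/(2b^2+2ax/3)\}$.

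By H2, the martingale $H_l-f(y_l)$ satisfies these conditions with $a=2n\sigma\mathcal L/N$ and $b^2=3n(\sigma\mathcal L)^2/N$. For $x=\iota\sigma\mathcal L/2$, the probability is at most $2e^{-\iota^2N/(27n)}\le\delta/(2j^2)$. Along one segment, $f$ varies by at most $L\mathcal L/N\le\iota\sigma\mathcal L/2$. A union bound over $j$ concludes. ∎

From now on we work on this event.

**Lemma 6.** *A plain step does not increase $W$. Either it ends at a point where $\|h\|\le3g/4$, or it decreases $W$ by at least $cM^{-23}D$.*

*Proof.* The error in Lemma 5 is at most $\iota g\le\mathsf cg/8$, and $\|\dot y\|>g/2$ along the curve. By Lemma 4, $dW/dt\le-\mathsf cg\|\dot y\|/4$.

If the curve is interrupted, then $\|h\|\le3g/4$ at its endpoint. Otherwise it has length $g/\sigma$, and $W$ decreases by at least $\mathsf cg^2/(4\sigma)\ge cM^{-23}D$. ∎

Consider now an accelerated step. Since $\varepsilon<g^2\le M^{-23}\sigma D$, we have $\mu_\star<\sigma$. Hence $\mu_\star=(\rho^2\varepsilon)^{1/4}\le\mu$, and

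$$g^2/\mu\ge D,\qquad \mu\le M^{-23}\sigma,\qquad M^{18}\le\sigma/\omega\le L/\omega\le e^\Lambda/M^5. \tag{4}$$

It follows that $2\le K\le e^\Lambda$. Also, every argument of Solve has norm at most $g+3\sigma r\le e^\Lambda g$.

**Lemma 7.** *An escape decreases $W$ by at least $D$. As long as there is no escape, the computed vectors satisfy*

$$\sigma\sum_{j=0}^ka_jx_{k-j}=Jx_k+v+e_k,\qquad\|e_k\|\le\eta g. \tag{5}$$

*Proof.* In a round of Solve, the error in Lemma 5 is at most $b_0/16$. By (4), $g\le b_0$. Hence $\|h(s+y)-\dot y\|\le3b_0$.

Suppose that the length $\mathcal L$ is reached. By Lemma 4 and the Cauchy–Schwarz inequality, $W$ decreases by at least

$$\frac{\mathsf c\mathcal L^2}\tau-\frac{9b_0^2\tau}{\mathsf c}\ge b_0^2\tau\ge \frac{c\sigma^3}{\rho^2}\ge\frac{\mu^3}{\rho^2}=\frac{g^2}\mu\ge D .$$

Suppose that it is not reached. Since $\rho\mathcal L^2/2=b_0/16$, inequality (3) gives $\|\dot y-Jy-tb\|\le b_0/8$ on $[0,\tau]$. Multiply by $\sigma e^{-\sigma u}$ and integrate by parts:

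$$\|(\sigma-J)d-b\|\le\Big(\frac18+e^{-C_1}(1+C_1C_2)\Big)\|b\|\le\frac{\|b\|}4 .$$

Including the finite-difference error, each round at least halves $\|b\|$. The last $b$ therefore has norm at most $2^{-8\Lambda}e^\Lambda g\le\eta g/2$. It differs from the true residual by the sum of the finite-difference errors, which is at most $\eta g/2$. ∎

Write $R_\lambda=(\lambda-J)^{-1}$. The next lemma converts the Lyapunov relation into spectral information.

**Lemma 8.** *We have $\|R_\lambda\|\le C\Lambda/|\lambda|$ on*

$$\mathcal G\overset{\rm def}=\{|\lambda|\ge\omega,\ \chi_1\le|\arg\lambda|\le\chi_2\}\cup\{|\lambda|\ge2L\}.$$

*Proof.* For $|\lambda|\ge2L$, use $\|J\|\le L$. Under H4, the matrix $B^{1/2}JB^{-1/2}$ is symmetric, so $\|R_\lambda\|\le\sqrt\kappa/|\operatorname{Im}\lambda|$. It remains to treat $\chi_0=\chi$.

Let $u\in\mathbb C^q$ be a unit vector. Consider the closed curve $y(t)=\varrho\operatorname{Re}(e^{\mathrm it}u)$, $0\le t\le2\pi$, with $\varrho=g/\mu$. The integral of $\langle\dot W(s+y),\dot y\rangle$ vanishes. By (1),

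$$\Big|\int\langle h(s+y),\dot y\rangle\Big|\le\sin\chi\int\|h(s+y)\|\|\dot y\| .$$

By (3), $\|h(s+y)-Jy\|\le3\mu\varrho/2$. Direct integration gives

$$\int\|\dot y\|^2=\pi\varrho^2,\qquad\int\|Jy\|^2=\pi\varrho^2\|Ju\|^2,\qquad\int\langle Jy,\dot y\rangle=\pi\varrho^2\operatorname{Im}(u^*Ju).$$

The Cauchy–Schwarz inequality now yields $|\operatorname{Im}(u^*Ju)|\le\sin\chi\,\|Ju\|+5\mu$. Substitute $Ju=\lambda u-(\lambda-J)u$ to obtain

$$2\|(\lambda-J)u\|\ge|\operatorname{Im}\lambda|-|\lambda|\sin\chi-5\mu .$$

On the first part of $\mathcal G$, the right-hand side is at least $c|\lambda|/\Lambda$. ∎

### 4.2 Proof of Theorem 2

**Lemma 9.** *If an accelerated step ends with $\|x_k\|\ge r$, it decreases $W$ by at least $D/M$.*

*Proof.* Multiply $x_0,\dots,x_k$ by $r/\|x_k\|\le1$. Then $\|x_j\|\le r=\|x_k\|$. Equation (5) still holds, with $v+e_j$ replaced by $\tilde v+\tilde e_j$, where $\|\tilde v\|\le g$ and $\|\tilde e_j\|\le\eta g$.

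*An approximate resolvent.* Define scalar functions $G_l$ by

$$\sum_{l\ge0}G_l(\lambda)\zeta^l=\frac1{\sigma(1-\zeta)^\beta-\lambda}.$$

Each $G_l$ is rational, with its only pole at $\sigma$. Set

$$\Psi(\lambda)=\sum_{j\le k}G_{k-j}(\lambda)x_j,\qquad\Phi(\lambda)=\sum_{j\le k}G_{k-j}(\lambda)(\tilde v+\tilde e_j).$$

Subtract $\lambda x_j$ from both sides of the $j$th equation (5) and convolve with $(G_l)$. This gives

$$x_k=(J-\lambda)\Psi(\lambda)+\Phi(\lambda). \tag{6}$$

Let $\mathcal T=\{|\lambda|\le\omega\}\cup\{|\lambda|\le2L,\ |\arg\lambda|\ge\chi_2\}$. For $|\zeta|\le1-1/K$, the number $z=\sigma(1-\zeta)^\beta$ satisfies $|z|\ge2\omega$ and $|\arg z|\le\chi_2-1/\Lambda$. Thus $|z-\lambda|\ge c(|\lambda|+\omega)/\Lambda$ for $\lambda\in\mathcal T$.

Apply Cauchy's formula on $|\zeta|=1-1/K$ to $1/(z-\lambda)$ and to $1/((1-\zeta)(z-\lambda))$. On this circle $\int|d\zeta|/|1-\zeta|\le C\Lambda$. For $l\le k$ and $\lambda\in\mathcal T$, we get

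$$|G_l(\lambda)|\le\frac{C\Lambda}{|\lambda|+\omega},\qquad\Big|\sum_{l\le k}G_l(\lambda)\Big|\le\frac{C\Lambda^2}{|\lambda|+\omega}.$$

Since $K\eta\le1$,

$$\|\Phi(\lambda)\|\le \frac{C\Lambda^2g}{|\lambda|+\omega}\qquad\text{on }\mathcal T. \tag{7}$$

The Taylor coefficients of $G_l$ at $0$ are nonnegative. For $|\lambda|\le\omega$, it follows that

$$\sum_{l\le K}|G_l(\lambda)|\le\frac{(1-1/K)^{-K}}{\sigma K^{-\beta}-\omega}\le\frac4\omega ,$$

and so $\|\Psi(\lambda)\|\le4r/\omega$.

*A decomposition of $x_k$.* Let $\mathcal U=\{\omega\le|\lambda|\le2L,\ |\arg\lambda|\le\chi_1\}$. It meets $\mathcal T$ along an arc $\mathcal A$. The boundary of $\mathcal U\cup\mathcal T$ lies in $\mathcal G$ and surrounds the spectrum of $J$. Put $Y=-\Psi$ on $\mathcal A$ and $Y=R_\lambda x_k$ elsewhere. Define

$$u(t)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal U}e^{-t\lambda}Y\,d\lambda,\qquad w=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal T}Y\,d\lambda .$$

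These vectors are real, by conjugation symmetry. The two contributions of $\mathcal A$ cancel, so $x_k=u(0)+w$.

By (6) and the analyticity of $\Psi$ on $\mathcal T$,

$$w=\frac1{2\pi\mathrm i}\int_{\partial\mathcal T\setminus\mathcal A}R_\lambda\Phi\,d\lambda .$$

Use (7), Lemma 8, $JR_\lambda=\lambda R_\lambda-I$ and $\log(2L/\omega)\le\Lambda$. They give

$$\|w\|\le Mg/\omega,\qquad\|Jw\|\le Mg,\qquad\|u(t)\|\le Mre^{-c\omega t}.$$

Moreover, $(\lambda-J)Y$ equals $x_k-\Phi$ on $\mathcal A$ and $x_k$ elsewhere. Therefore

$$\|\dot u+Ju\|=\Big\|\frac1{2\pi\mathrm i}\int_{\mathcal A}e^{-t\lambda}\Phi\,d\lambda\Big\|\le Mg .$$

*Descent.* Let $t_1=M/\omega$ and $y(t)=w+u(t_1-t)$ for $t\in[0,t_1]$. This curve ends at $x_k$. It stays within distance $2Mr$ of $0$, where the error in (3) is at most $g$. Hence $\|h(s+y)-\dot y\|\le4Mg$.

By (4), $\|u(t_1)\|\le g/L$. So $\|y(0)\|\le2Mg/\omega\le r/2$ and $\|Jy(0)\|\le2Mg$. Integrating $\|\dot W\|\le2\|h\|$ along a segment gives $W(s+y(0))-W(s)\le CM^2g^2/\omega$. By Lemma 4,

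$$W(s+x_k)-W(s)\le\frac{CM^2g^2}\omega-\frac{\mathsf cr^2}{4t_1}+\frac{16M^2g^2t_1}{\mathsf c}\le-\frac{M^4g^2}\omega\le-\frac DM .\qquad∎$$

**Lemma 10.** *Suppose that an accelerated step ends at $s+\hat y$. Then $W$ increases by at most $CM^{10}g^2/\sigma$. If $\|h(s+\hat y)\|>3g/4$, then $W$ decreases by at least $M^{-11}D$.*

*Proof.* Now $\|x_k\|<r$ for all $k\le K$. Set $\omega_1=M\omega$, $\omega_2=\sigma/M^2$ and $\omega_3=\sigma/M$. Let

$$\mathcal Z=\{\omega_1\le|z|\le\omega_3,\ |\arg z|\le\pi-\chi_1\}.$$

*An approximate resolvent.* For $z\in\mathcal Z$, the variable $\zeta$ in (2) satisfies $|\arg(1-\zeta)|\le\pi/2-c$ and $cM^{1/2}/K\le|1-\zeta|\le M^{-1/2}$. Hence $|\zeta|\le1-c|1-\zeta|$ and $|\zeta|^K\le e^{-c\Lambda^{5/2}}$.

Multiply (5) by $(1-\zeta)\zeta^k$ and sum over $k\le K$:

$$(z-J)X=(1-\zeta^{K+1})v+(1-\zeta)\Big[\sum_{k\le K}\zeta^ke_k+\sigma\sum_{k>K}\zeta^k\sum_{j\le K}a_{k-j}x_j\Big].$$

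Since $\sigma r\le e^\Lambda g$, we have on $\mathcal Z$

$$\|X\|\le Cr,\qquad\|(z-J)X-v\|\le C\eta g. \tag{8}$$

By Lemma 8, we have on $\mathcal Z\cap\mathcal G$

$$\|X-R_zv\|\le C\Lambda\eta g/|z|. \tag{9}$$

Apply the maximum principle to $ze^{-z/\omega_2}X(z)$ on $\mathcal Z\cap\{|\arg z|\le\chi_1\}$. Its norm is at most $C\Lambda g$ on the two rays, by (9) and Lemma 8. It is at most $C\omega_1r=CM^4g$ on the inner arc, and at most $C\sigma re^{-cM}\le g$ on the outer arc. Thus

$$\|zX(z)\|\le CM^4g\qquad\text{for }\omega_1\le|z|\le\omega_2,\ |\arg z|\le\chi_1. \tag{10}$$

*A curve ending near $\hat y$.* On $\Gamma(\omega_1)$ and $\Gamma(\omega_2)$, put $Y=X$ where $|\arg z|<\chi_1$, and $Y=R_zv$ elsewhere. Then $\|zY\|\le CM^4g$, and $\|zY\|\le C\Lambda g$ where $|\arg z|\ge\chi_1$. Let $t_2=1/\omega_1$, and define the real curve

$$y(t)=\frac1{2\pi\mathrm i}\oint_{\Gamma(\omega_1)}e^{tz}Y(z)\frac{dz}z,\qquad0\le t\le t_2 .$$

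Off the arc $|z|=\omega_1$, this contour satisfies $\operatorname{Re}z\le-c|z|$. The bounds on $Y$ and (8) give

$$\|y\|\le Cr,\qquad\|\dot y\|\le CM^4g,\qquad\|\dot y-Jy-v\|\le C\eta g, \tag{11}$$

as well as $\|\ddot y\|\le CM^4g/t_2$ on $[t_2/2,t_2]$.

By (9) and the decay of $e^{t_2z}$ beyond $|z|=\omega_3$,

$$\|y(t_2)-\hat y\|\le C\Lambda(\eta+e^{-cM})\,g/\omega_1\le e^{-\Lambda}g/L. \tag{12}$$

To bound $y(0)$, replace $\Gamma(\omega_1)$ by $\Gamma(\omega_2)$. The difference of these contours bounds an annular sector in $\mathcal Z$, on which $X(z)/z$ is analytic. By (9), the replacement changes the integral by at most $C\Lambda\eta g/\omega_1$. So (10) gives $\|y(0)\|\le CM^6g/\sigma$.

By (11), $\|Jy\|\le CM^4g$ on the whole curve. Hence $\|h\|\le CM^4g$ on the segments from $s$ to $s+y(0)$ and from $s+y(t_2)$ to $s+\hat y$. Along these two segments, $W$ increases by at most $CM^{10}g^2/\sigma$.

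*Descent.* Put $\mathcal D=\int_0^{t_2}\|\dot y\|^2$. We have $\|y(t)\|^2\le2\|y(0)\|^2+2t_2\mathcal D$ and $\rho rt_2=M^{-8}$. By (3), (4) and (11),

$$\int_0^{t_2}\|h(s+y)-\dot y\|^2\le C\eta^2g^2t_2+C\rho^2r^2\int_0^{t_2}\|y\|^2\le\frac{Cg^2}\sigma+CM^{-16}\mathcal D .$$

Lemma 4 now yields

$$W(s+\hat y)-W(s)\le-\mathsf c\mathcal D/2+CM^{10}g^2/\sigma ,$$

which proves the first claim.

Suppose that $\|h(s+\hat y)\|>3g/4$. On the curve, the error in (3) is at most $CM^{-4}g$. With (11) and (12), this gives $\|\dot y(t_2)\|\ge g/2$. By the bound on $\ddot y$, we have $\|\dot y\|\ge g/4$ on an interval of length $ct_2/M^4$. Therefore $\mathcal D\ge cM^{-10}g^2/\mu$, and (4) gives the second claim. ∎

*Proof of Theorem 2.* Call a step *productive* if it decreases $W$ by at least $cM^{-23}D$ when it is plain, or by at least $M^{-11}D$ when it is accelerated. By Lemmas 6, 7, 9 and 10, every other step multiplies $\|h\|$ by at most $3/4$. Cut the run into blocks by ending a block after each productive step.

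Within a block, plain steps do not increase $W$. The possible increases due to accelerated steps are bounded by a geometric series with sum at most $CM^{10}M^{-23}D\le M^{-12}D$. If a block contains an accelerated step, all its later steps are accelerated too, because $g$ decreases. So every completed block decreases $W$ by at least $cM^{-23}D$.

There are thus at most $CM^{23}\Delta/D$ blocks. Each one starts at a point where $W\le W(\widehat S^0)$, hence $g^2\le CL\Delta$ by Lemma 4. It therefore contains at most $C\log(2L\Delta/\varepsilon)$ steps.

Since $1/\beta\le\alpha+C/\Lambda$, we have $K\le C(\sigma/\mu_\star)^\alpha$. A step uses Path, and evaluates $h$, at most $C\Lambda(\sigma/\mu_\star)^\alpha$ times. The $j$th use of Path costs at most $Cn\log(2j/\delta)$ calls. Finally, $L/\mu_\star\le L\Delta/\varepsilon$, so $\Lambda$ and $\log(2j)$ are both at most $C\log(2L\Delta/\varepsilon)$. Multiplying these bounds concludes the proof. ∎

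### 4.3 Proof of Theorem 3

The notation for the design parameters of Section 2.2 is no longer needed, and some letters are reused.

#### A fractional delay line

Fix $\chi'\in[0,\pi/2)$ and $k\ge1$. Set $\beta=2(1-\chi'/\pi)$. Let $a_j$ be the coefficients of $(1-\zeta)^\beta$, with $a_j=0$ for $j<0$. Define the $k\times k$ matrix

$$A_{lj}=-a_{j-l+1}.$$

Its subdiagonal entries equal $-1$, and all entries below them vanish.

**Lemma 11.** *The matrix $A$ is invertible and $\|A\|\le4$. Moreover:*

1. *The entries in the first and last rows and columns of $A^{-1}$ lie in $[-1,1]$, and $(A^{-1})_{k1}\ge k^{1-\beta}/e$.*
2. *There is a symmetric positive semidefinite matrix $Q$ such that $\|(A-Q)\xi\|\le\sin\chi'\,\|A\xi\|$ for all $\xi$. If $\chi'=0$, then $Q=A$.*

*Proof.* The matrix $A$ is Toeplitz, with symbol

$$-e^{-\mathrm it}(1-e^{\mathrm it})^\beta=(2\sin(t/2))^\beta\,e^{\mathrm i(1-\beta/2)(\pi-t)},\qquad0<t<2\pi .$$

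The modulus of the symbol is at most $4$, and its argument lies in $[-\chi',\chi']$. By Parseval's identity, $\|A\|\le4$, and every complex $u\ne0$ satisfies

$$\operatorname{Re}(u^*Au)>0,\qquad|\operatorname{Im}(u^*Au)|\le\sin\chi'\,|u^*Au|. \tag{13}$$

*Item 1.* Define $w_j$ by $\sum_{j\ge1}w_jζ^{j-1}=(1-\zeta)^{-\beta}$, with $w_j=0$ for $j\le0$. The increments $w_{j+1}-w_j$ are the coefficients of $(1-\zeta)^{1-\beta}$, so they lie in $[0,1]$. Also,

$$w_{k+1}=\prod_{j=1}^k\Big(1+\frac{\beta-1}j\Big)\le ek^{\beta-1}.$$

We claim that

$$(A^{-1})_{lj}=\frac{w_{k+1-l}\,w_j}{w_{k+1}}-w_{j-l}.$$

The right-hand side vanishes for $l=0$ and for $l>k$. The claim then follows from $\sum_ja_jw_{m-j}=\mathbf 1\{m=1\}$.

The first column and the last row consist of ratios $w_j/w_{k+1}$, and $(A^{-1})_{k1}=1/w_{k+1}$. The entries of the last column and the first row have the form

$$(w_j-w_{j-1})-\frac{w_j}{w_{k+1}}(w_{k+1}-w_k)\in[-1,1].$$

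*Item 2.* We show that $A-A^T$ belongs to the compact convex set $\{EA-(EA)^T:\|E\|\le\sin\chi'\}$. If it did not, separation would give a real skew-symmetric matrix $S$ such that

$$\operatorname{tr}(AS)>\max_{\|E\|\le\sin\chi'}\operatorname{tr}(EAS)=\sin\chi'\,\|AS\|_1,$$

where $\|\cdot\|_1$ is the nuclear norm. Let $(u_j)$ be an orthonormal eigenbasis of $S$, with eigenvalues $\mathrm i\tau_j$. By (13),

$$\operatorname{tr}(AS)=-\sum_j\tau_j\operatorname{Im}(u_j^*Au_j)\le\sin\chi'\sum_j|u_j^*ASu_j|\le\sin\chi'\,\|AS\|_1,$$

a contradiction.

Hence $Q=A-EA$ is symmetric for some $E$ with $\|E\|\le\sin\chi'$. Along $\dot\xi=-A\xi$, the quantity $\langle\xi,Q\xi\rangle$ is nonincreasing. It tends to $0$ by (13), so it is nonnegative. ∎

#### A scalar chain

Let $\varsigma(z)=1/(1+e^{1-z})$, which is strictly convex on $(-\infty,1]$. Set

$$p(z)=\mathsf a\{\varsigma(z)-\varsigma(0)-\dot\varsigma(0)z\}.$$

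Then $p(0)=0$ and $p\ge0$ on $(-\infty,1]$. Fix the absolute constant $\mathsf a$ so that $p(z)\ge1$ whenever $|z|\ge1/4$ and $z\le1$. The first two derivatives of $p$ are bounded, and $P(z)=\int_0^zp$ is bounded above.

For $m\ge4$, with the convention $z_0=1$, define

$$U(z_1,\dots,z_m)=\sum_{j=1}^m\Big\{\frac12(z_j-z_{j-1})^2-P(z_j)\Big\}.$$

We have $U(0)-\inf U\le Cm$.

**Lemma 12.** *If $z_{m-1}=z_m=0$, then $\max_j|\partial_jU(z)|\ge1/20$.*

*Proof.* Suppose not. Put $d_j=z_{j-1}-z_j$. Then $d_m=0$ and

$$d_j<d_{j+1}+1/20-p(z_j)\qquad(j<m).$$

We prove by downward induction that $d_j<1/2$ and $z_{j-1}<3/4$. This holds for $j=m$.

If $|z_j|\ge1/4$, then $p(z_j)\ge1$. So $d_j<0$, and both inequalities follow.

If $|z_j|<1/4$, it suffices to exclude $d_j\ge1/2$. In that case $d_{j+1}\ge0.45$ and $d_{j+2}\ge0.4$; both indices are less than $m$, because $d_m=0$. Since $d_{j+2}>0$, the first case forces $|z_{j+2}|<1/4$. This contradicts $z_j-z_{j+2}\ge0.85$.

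For $j=1$ we obtain $z_0<3/4$, which is false. ∎

#### The mean field

Insert a vector $x^j\in\mathbb R^k$ between $z_j$ and $z_{j+1}$. Order the coordinates as $s=(z_1,x^1,z_2,\dots,x^{m-1},z_m)$. Let $\nu>0$ and define $\mathsf b>0$ by $\mathsf b^2(A^{-1})_{k1}=\nu$. By Lemma 11, $\mathsf b^2k\le e\nu k^\beta$. We will choose the parameters so that $e\nu k^\beta\le1$.

With $\mathsf e_l$ denoting coordinate vectors, put

$$\xi^j=x^j-\mathsf bA^{-1}(z_j\mathsf e_1+z_{j+1}\mathsf e_k)\quad(1\le j<m),\qquad\xi^0=\xi^m=0 .$$

Define a field $\bar h$ and a function $\bar W$ by

$$\bar h_{x^j}=-A\xi^j,\qquad\bar h_{z_j}=-\nu\,\partial_jU+\mathsf b(\xi^j_1+\xi^{j-1}_k),\qquad\bar W=\nu U+\frac12\sum_j\langle\xi^j,Q\xi^j\rangle .$$

They have four properties.

*(a) Regularity.* The field $\bar h$ is $C$-Lipschitz. Its only nonlinear terms are the $\nu p(z_j)$, so its Jacobian is $C\nu$-Lipschitz. Also, $\bar W(0)-\inf\bar W\le C\nu m$.

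*(b) The Lyapunov relation.* The $x^j$ block of $\dot{\bar W}+\bar h$ is $(Q-A)\xi^j$. Its $z_j$ coordinate is

$$\mathsf b\langle\mathsf e_1,(I-A^{-T}Q)\xi^j\rangle+\mathsf b\langle\mathsf e_k,(I-A^{-T}Q)\xi^{j-1}\rangle .$$

All these terms vanish when $\chi'=0$. In general, write $\xi=A^{-1}(A\xi)$ and use $\|Q\xi\|\le2\|A\xi\|$. Lemma 11 then bounds the $z_j$ coordinate by $3\mathsf b\sqrt k\,(\|A\xi^j\|+\|A\xi^{j-1}\|)$. Therefore

$$\|\dot{\bar W}+\bar h\|^2\le(\sin^2\chi'+36e\nu k^\beta)\,\|\bar h\|^2. \tag{14}$$

*(c) No small value before the end of the chain.* In the same way,

$$\nu|\partial_jU|\le|\bar h_{z_j}|+\mathsf b\sqrt k\,(\|A\xi^j\|+\|A\xi^{j-1}\|)\le2\|\bar h\| .$$

By Lemma 12, $\|\bar h\|\ge\nu/40$ whenever $z_{m-1}=z_m=0$.

*(d) Chain structure.* The coefficient of $z_j$ in $\bar h_{z_{j+1}}$ is $\nu-\mathsf b^2(A^{-1})_{k1}=0$. Suppose that $s$ is supported on its first $l-1$ coordinates, with $l\ge2$. Then $\bar h(s)$ is supported on the first $l$ coordinates. Its $l$th coordinate is $\mathsf k_ls_{l-1}$, where $\mathsf k_l\in\{1,\mathsf b\}$.

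#### Choice of the parameters

Let $\Lambda'=1+\log(\sigma/\mu_\star)$. Take

$$\chi'=\chi\Big(1-\frac1{\Lambda'}\Big),\qquad\nu=\frac{c_1\mu_\star}\sigma,\qquad k=\Big\lceil\Big(\frac\sigma{\mu_\star\Lambda'}\Big)^{1/\beta}\Big\rceil .$$

Since $\sigma/\mu_\star\ge\Lambda'$, we have $\nu k^\beta\le4c_1/\Lambda'$. If $\chi>0$, then

$$\sin^2\chi-\sin^2\chi'=\sin(\chi+\chi')\sin(\chi-\chi')\ge c/\Lambda' .$$

For $c_1$ small enough, $e\nu k^\beta\le1$ and (14) implies (1). If $\chi=0$, then (1) holds by (b). Since $1/\beta\ge\alpha-1/\Lambda'$,

$$k\ge c\,(\sigma/\mu_\star)^\alpha/\Lambda'. \tag{15}$$

Now set $\ell=c_2\sigma$, $r=50\sqrt\varepsilon/(\ell\nu)$ and $m=\lfloor c_3\Delta\mu_\star/\varepsilon\rfloor$. Define

$$h(s)=\ell r\,\bar h(s/r),\qquad W(s)=\ell r^2\,\bar W(s/r).$$

This scaling preserves (1). The Lipschitz constant of $\dot h$ is at most $C(\ell\nu)^2/\sqrt\varepsilon$, which is at most $\rho$ for small $c_2$. The initial gap is at most $C\varepsilon m/(\ell\nu)$, which is at most $\Delta$ for small $c_3$. The hypothesis $\Delta\mu_\star\ge C\varepsilon$ ensures $m\ge4$. By (c), $\|h\|^2>\varepsilon$ whenever $z_{m-1}=z_m=0$.

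#### Distribution of the links among the examples

Draw independent uniform indices $i_2,\dots,i_q$ in $\{1,\dots,n\}$. Set

$$h_i(s)=h(s)+\ell\sum_{l=2}^q(n\mathbf 1\{i=i_l\}-1)\,\mathsf k_l\,(s_{l-1}+s_l)(\mathsf e_{l-1}+\mathsf e_l). \tag{16}$$

These maps average to $h$. The average over $i$ of $(n\mathbf 1\{i=i_l\}-1)^2$ is $n-1$. So their mean-square Lipschitz constant is at most $C\ell\sqrt n$, and H2 holds for small $c_2$.

Give the algorithm a *level*, initially $1$. The level moves from $l-1$ to $l$ at the first call to index $i_l$ made at level $l-1$. By (d) and (16), a query supported on the first $l-1$ coordinates has an answer with the same property, unless $i=i_l$. By induction, all queries and the output are supported on the coordinates up to the current level.

Before the move to level $l$, the answers reveal nothing about $i_l$ except that the indices tried at level $l-1$ differ from it. So the probability that this move is completed in fewer than $n/8$ calls is at most $1/8$.

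An output with $\|h\|^2\le\varepsilon$ requires at least $N=(m-2)(k+1)$ moves. If the first $N$ moves take fewer than $nN/16$ calls in total, more than half of them take fewer than $n/8$ calls. By Markov's inequality, this has probability at most $1/4$. The same bound then holds for some fixed choice of $(i_l)$. By (15), $nN/16\ge c\,\mathcal N_\alpha/\Lambda'$, which proves the first part of the theorem.

#### A latent variable model

Let $\kappa=1$ and $L\le\sqrt n$. Then $h=-\dot W$, and (16) gives

$$s+h_i(s)=d+\Sigma_is+\mathsf a\ell\nu r\sum_{j=1}^m\varsigma(z_j/r)\,\mathsf e_{z_j},$$

with a fixed vector $d$ and symmetric matrices $\Sigma_i$. The terms of (16) carrying the factor $n$ are positive semidefinite. The remaining part of $\Sigma_i-I$ has norm at most $C\ell\le Cc_2\le1$. Thus $\Sigma_i$ is positive semidefinite.

Put $\lambda=1/(\mathsf a\ell\nu r^2)$, $\phi(\theta)=\lambda\theta$ and $\mathsf R(\theta)=\lambda\|\theta\|^2/2$. Then $\mathsf T(s)=s$ and $B=\lambda I$.

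Under $\mathsf m_i$, let the latent variable consist of a standard Gaussian vector $Z$ and independent Bernoulli variables $Z_1',\dots,Z_m'$ with odds $e^{-1}$. Take the statistic

$$s_i=d+\lambda^{-1/2}\Sigma_i^{1/2}Z+\mathsf a\ell\nu r\sum_{j=1}^mZ'_j\,\mathsf e_{z_j}.$$

Tilting by $e^{\lambda\langle s_i,s\rangle}$ gives $Z$ the mean $\lambda^{1/2}\Sigma_i^{1/2}s$, and gives $Z_j'$ the mean $\varsigma(z_j/r)$. Hence $\bar s_i\circ\mathsf T(s)=s+h_i(s)$, and $F-\lambda W$ is constant. All the hypotheses of Proposition 1 hold. ∎

## References

- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma (2017). Finding approximate local minima faster than gradient descent. *STOC*.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*.
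- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2021). Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185.
- A. Dempster, N. Laird, D. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- A. Dieuleveut, G. Fort, E. Moulines, H.-T. Wai (2023). Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147.
- T. Driscoll, K.-C. Toh, L. N. Trefethen (1998). From potential theory to matrix iterations in six steps. *SIAM Review* 40.
- C. Fang, C. J. Li, Z. Lin, T. Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- G. Fort, P. Gach, E. Moulines (2021). Fast Incremental Expectation Maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.
- G. Fort, E. Moulines, H.-T. Wai (2020). A stochastic path-integrated differential estimator Expectation Maximization algorithm. *NeurIPS*; arXiv:2012.01929.
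- Y. Han, G. Xie, Z. Zhang (2024). Lower complexity bounds of finite-sum optimization problems: the results and construction. *JMLR* 25.
- B. Karimi, H.-T. Wai, E. Moulines, M. Lavielle (2019). On the global convergence of (fast) incremental Expectation Maximization methods. *NeurIPS*.
- H. Li, Z. Lin (2023). Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR* 24.
- C. Lubich (1986). Discretized fractional calculus. *SIAM J. Math. Anal.* 17.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Y. Peng, Z. Tang, W. Jia (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
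- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin (2026). Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.
- Q. Zhou (2026). Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.
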